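\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\ATT}{A_{\mathbf{TT}}}
\newcommand{\ATS}{A_{\mathbf{TS}}}
\newcommand{\AST}{A_{\mathbf{ST}}}
\newcommand{\ASS}{A_{\mathbf{SS}}}
\newcommand{\BT}{B_{\mathbf{T}}}
\newcommand{\BS}{B_{\mathbf{S}}}
\newcommand{\CT}{C_{\mathbf{T}}}
\newcommand{\CS}{C_{\mathbf{S}}}
\newcommand{\col}{\mathbf{col}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\Sph}{\hat{\mathcal C}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}
\newcommand{\fin}{\hspace*{\fill}$\Diamond$\par\smallskip}

\title{Minimal External Inputs/Outputs for Subsystems in a Networked System with Unknown Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many sensors and actuators each subsystem needs when neither the size nor the wiring of a networked system is known. Finitely many types of linear subsystems are given, with prescribed state transition matrices, in-degrees and out-degrees, and each type is assumed to occur in some network. Every network with these degrees must be well-posed and observable/controllable. This must persist, with a size independent margin, under parameter errors and under connection errors having small absolute row and column sums. Explicit necessary and sufficient conditions are obtained on the numbers of external outputs and inputs for which such subsystems can be designed. The two answers are not dual. Internal outputs can replace sensors, to an extent that depends on whether certain out-degrees equal one. In contrast, as soon as a single internal output drives two inputs, no actuator of any subsystem can be saved. The proofs rest on exact subsystem level tests, which compare $\ell_p$ norms with a frequency dependent exponent and need no normal rank condition.
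\end{abstract}

\section{Introduction}

A large networked system is often assembled from a few kinds of modules. The ports, sensors and actuators of a module are fixed when it is manufactured, whereas the number of modules and their wiring are decided later and may change. It is then desirable that controllability and observability be guaranteed by the modules themselves, with as little hardware as possible.

For a lumped system with a given state transition matrix (STM), the smallest number of inputs/outputs is the maximum geometric multiplicity of that matrix \cite{sm68,yzdwl13,zhou17}, while finding a sparsest input matrix is NP-hard \cite{olshevsky14}. For a networked system with a given subsystem connection matrix (SCM), necessary and sufficient conditions are found in \cite{zhou15,wcwt16}, and the normal rank condition of \cite{zhou15} is removed in \cite{zz19}. Generic parameters are treated in \cite{zhangzhou19}, and the distance of one given network from unobservability in \cite{bfgp17}. The work closest to ours is that of Zhou \cite{zhou16}. It gives sufficient conditions in which the SCM enters only through the out-degrees. It also bounds the {\it sum} of the numbers of external and internal outputs of a subsystem from below by the maximum geometric multiplicity of its STM, and similarly for inputs.

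That bound does not say how many of the outputs must be external, since it can be met without any sensor at all. On the other hand, a condition involving only out-degrees certifies all networks with these degrees at once. The two parts of \cite{zhou16} thus lead to a question which, to our knowledge, has not been asked. If only the degrees are prescribed, how many {\it external} inputs/outputs does each subsystem need in order that {\it every} wiring be controllable/observable?

We answer this question for any finite family of subsystem types in which each type occurs in some network. The guarantee is required to survive small errors in the parameters and in the SCM, in a sense made precise in Section II. For a single type, let $g$ be the maximum geometric multiplicity of the STM, and let $m_v$ and $m_z$ be the numbers of internal inputs and outputs. The minimal number of sensors is then
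\begin{equation}
\min\bigl\{\,g,\ \max\{g-m_z,\ m_v-m_z+\sigma\}\bigr\},
\label{eq:single}
\end{equation}
in which $\sigma=1$ if some internal output has out-degree one, and $\sigma=0$ otherwise. The minimal number of actuators is $\max\{1,g-m_v\}$ if all out-degrees equal one, and $g$ otherwise. With several types, sensors can be traded among the types, and we describe the whole set of feasible numbers.

To obtain the lower bounds, the out-degree tests of \cite{zhou16} are embedded in a family of $\ell_p$ tests, which is proven to be necessary and sufficient. The matching designs use the $\ell_1$ test at some frequencies and the $\ell_\infty$ test at the others. No single norm reaches the minimal numbers in general.

Section II formulates the problem. Section III gives the exact tests, and Section IV the minimal numbers and the designs. Section V concludes the paper, and the longer proofs are collected in an appendix.

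As for notation, $\mathcal R$ and $\mathcal C$ are the real and the complex numbers, and $\Sph=\mathcal C\cup\{\infty\}$ is the Riemann sphere. We write $\diag\{\cdot\}$ for a block diagonal matrix and $\col\{\cdot\}$ for a stacked one. For $p\in[1,\infty]$, $\|\cdot\|_p$ is the $\ell_p$ norm or the induced matrix norm. The largest absolute row or column sum of a matrix $X$ is denoted by $\|X\|_*=\max\{\|X\|_1,\|X\|_\infty\}$. This norm is submultiplicative, and $\|X\|_p\le\|X\|_*$ for every $p$ by the Riesz--Thorin theorem.

\section{Problem Formulation and Some Preliminaries}

We use the model of \cite{zhou15,zhou16}. There are $r$ subsystem types, and a subsystem of type $i$ obeys
\begin{equation}
\begin{bmatrix}x(t+1)\\ z(t)\\ y(t)\end{bmatrix}
=\begin{bmatrix}\ATT(i)&\ATS(i)&\BT(i)\\ \AST(i)&\ASS(i)&\BS(i)\\ \CT(i)&\CS(i)&D(i)\end{bmatrix}
\begin{bmatrix}x(t)\\ v(t)\\ u(t)\end{bmatrix}
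\label{eq:model}
\end{equation}
with real matrices. Here $x$ is the state, $v$ and $z$ are the internal input and output, and $u$ and $y$ the external ones. Their dimensions are $m_{xi}$, $m_{vi}$, $m_{zi}$, $m_{ui}$ and $m_{yi}$. The $j$-th internal output of type $i$ has a prescribed {\it out-degree} $d_{ij}$, which is the number of internal inputs that it drives.

A {\it network} is a nonempty finite collection of subsystems of these types, whose stacked internal signals are related by $v(t)=\Phi z(t)$. The SCM $\Phi$ is any zero--one matrix with a single one in each row, and with $d_{ij}$ ones in the column of the $j$-th output of each subsystem of type $i$. Let $R_i$ be the matrix that repeats the $j$-th element of a vector $d_{ij}$ times, and put $\Theta_i^2=R_i^TR_i=\diag\{d_{ij}|_{j=1}^{m_{zi}}\}$. The admissible SCMs are then exactly the matrices
\[
\Phi=\Pi R,
\]
in which $\Pi$ is a permutation matrix and $R$ is block diagonal, with a block $R_i$ for each subsystem of type $i$. A network is well-posed if its internal signals are determined by its states and external inputs.

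Two assumptions are in force in all the results.

\head{Assumption 1:} all of $m_{xi}$, $m_{vi}$, $m_{zi}$ and $d_{ij}$ are at least one. The numbers $m_{ui}$ and $m_{yi}$ may be zero.\fin

\head{Assumption 2:} each type occurs in some network. Equivalently, there are positive integers $n_i$ with $\sum_i n_im_{vi}=\sum_i n_i\sum_j d_{ij}$.\fin

An {\it $\varepsilon$-perturbation} of a network changes each entry of the matrix in (\ref{eq:model}) by a real number of modulus at most $\varepsilon$, independently for each subsystem. It also replaces $\Phi$ by $\Phi+\Delta$, where $\Delta$ is real and $\|\Delta\|_*\le\varepsilon$. The matrix $\Delta$ represents gain errors and crosstalk, and the bound limits the total picked up by one input and the total leaked by one output.

The family of types is called {\it robustly observable} if there is an $\varepsilon>0$ such that every $\varepsilon$-perturbation of every network is well-posed and observable. {\it Robust controllability} is defined in the same way.

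\head{Problem:} Given $\ATT(i)$, $m_{vi}$, $m_{zi}$ and $d_{ij}$, find all $m_{yi}|_{i=1}^r$ (all $m_{ui}|_{i=1}^r$) for which the other matrices in (\ref{eq:model}) can be chosen to make the family robustly observable (robustly controllable).\fin

A {\it null signal} of a subsystem at $\lambda\in\mathcal C$ is a triple $(x,v,z)$ of complex vectors with
\[
\lambda x=\ATT x+\ATS v,\qquad 0=\CT x+\CS v,\qquad z=\AST x+\ASS v,
\]
where the type index is omitted. The null signals at $\lambda=\infty$ are all the triples $(0,v,\ASS v)$. A {\it dual null signal} $(\xi,\zeta,\eta)$ is a null signal of the transposed subsystem. For finite $\lambda$ this means
\[
\lambda\xi=\ATT^T\xi+\AST^T\zeta,\qquad 0=\BT^T\xi+\BS^T\zeta,\qquad \eta=\ATS^T\xi+\ASS^T\zeta,
\]
and at $\lambda=\infty$ it means $\xi=0$ and $\eta=\ASS^T\zeta$.

The first lemma is the PBH test in the form given in \cite{zhou15}. The point $\lambda=\infty$ accounts for well-posedness.

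\head{Lemma 1.} Let subsystems be connected by an arbitrary real SCM $\Phi$. The resulting system is well-posed and observable, if and only if there is no $\lambda\in\Sph$ at which the subsystems have null signals, not all zero, satisfying $v=\Phi z$. It is well-posed and controllable, if and only if the same holds for dual null signals and the equation $\zeta=\Phi^T\eta$.\fin

The second lemma is standard, see for instance \cite{sm68,zhou17}. A square matrix is cyclic if each of its eigenvalues has geometric multiplicity one.

\head{Lemma 2.} A real matrix $A$ with maximum geometric multiplicity $g$ is similar over $\mathcal R$ to a block diagonal matrix with $g$ cyclic blocks. Each block is controllable from one real input and observable from one real output. Hence $A$ can be made controllable with $g$ inputs and observable with $g$ outputs.\fin

The third lemma is due to Dong \cite[Theorem 2.2 of the arXiv version]{dong23}.

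\head{Lemma 3.} Let $H_1,\dots,H_n$ be integer polynomials with greatest common divisor one. Assume that for every real $t\ge0$, some $H_k(t)$ is positive and some $H_l(t)$ is negative. Then $\sum_kf_kH_k=0$ for some nonzero polynomials $f_k$ with nonnegative integer coefficients.\fin

\section{Out-degree and Robust Controllability/Observability}

A permutation preserves every $\ell_p$ norm. A strict $\ell_p$ imbalance between inputs and outputs, with the same sign in all subsystems, therefore prevents null signals from being wired together. The next lemma shows that up to small connection errors, nothing else can prevent this. Its proof, given in the appendix, borrows from Turgut's work on catalytic majorization \cite{turgut07} the device of rounding to powers of one base and passing to polynomials. See also \cite{an07}.

\head{Lemma 4.} Let $\mathcal F$ be a set of pairs $(a,b)\ne(0,0)$ of complex vectors, of arbitrary lengths. Assume that for each $p\in[1,\infty]$, it contains a pair with $\|a\|_p\ge\|b\|_p$ and a pair with $\|a\|_p\le\|b\|_p$. Then for each $\varepsilon>0$, there is a nonempty finite list of nonzero complex multiples of pairs in $\mathcal F$ with the following property. Stack their first members into $\mathbf a$ and their second members into $\mathbf b$, and pad both with zeros to any sufficiently large common length. Then
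\[
\mathbf a=(\Pi+\Delta)\mathbf b
\]
for a permutation matrix $\Pi$ and a real matrix $\Delta$ with $\|\Delta\|_*\le\varepsilon$.\fin

This leads to an exact condition for observability, which is also proven in the appendix.

\head{Theorem 1.} Under Assumptions 1 and 2, the family is robustly observable, if and only if for each $\lambda\in\Sph$ there is a $p\in[1,\infty]$ such that one of the following holds.
\begin{itemize}
\item[(S)] $\|R_iz\|_p<\|v\|_p$ for every type $i$ and each of its nonzero null signals at $\lambda$.
\item[(D)] $\|R_iz\|_p>\|v\|_p$ for every type $i$ and each of its nonzero null signals at $\lambda$.\fin
\end{itemize}

\head{Remark I.} We have $\|R_iz\|_2=\|\Theta_iz\|_2$. For $p=2$, and at a transmission zero that is not an eigenvalue of a subsystem STM, (S) and (D) are therefore the sparse and the dense conditions of \cite[Theorem 1]{zhou16}. The normal rank condition assumed there implies $m_{yi}\ge m_{vi}$. Theorem 1 also covers $m_{yi}<m_{vi}$, where nonzero null signals exist at every frequency.\fin

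\head{Example I.} Take one type with two states, two internal inputs and one internal output of out-degree two, and let
\[
x(t+1)=v(t),\qquad z(t)=x_1(t),\qquad y(t)=x_2(t).
\]
At a finite $\lambda$, a null signal has $x_2=0$, $v=\col\{\lambda x_1,0\}$ and $R_1z=\col\{x_1,x_1\}$. Condition (D) holds with $p=1$ for $|\lambda|<2$. Condition (S) holds with $p=\infty$ for $|\lambda|>1$ and at infinity. The type is thus robustly observable, although $(\ATT,\CT)$ is unobservable. No fixed exponent shows this, because the two norms are equal at $|\lambda|=2^{1/p}$.\fin

The counterpart for controllability is as follows. Its proof is deferred to the appendix.

\head{Theorem 2.} Let Assumptions 1 and 2 hold. Suppose that for each $\lambda\in\Sph$ there is a $p\in[1,\infty]$ such that
\begin{equation}
\|\eta\|_p<\|R_i\Theta_i^{-2}\zeta\|_p
\label{eq:ctr}
\end{equation}
for every type $i$ and each of its nonzero dual null signals at $\lambda$. Then the family is robustly controllable. If some $d_{ij}\ge2$, this condition is also necessary.\fin

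If all the $d_{ij}$ equal one, every SCM is a permutation matrix. Robust controllability is then the same as robust observability of the transposed types, to which Theorem 1 applies.

\head{Remark II.} For $p=2$, inequality (\ref{eq:ctr}) corresponds to the sufficient condition of \cite[Theorem 2]{zhou16}, which has no dense alternative. Theorem 2 shows that none exists once an output branches. Moreover, the right hand side of (\ref{eq:ctr}) is the $\ell_p$ norm of the vector with elements $d_{ij}^{1/p-1}\zeta_j$, which does not increase with $d_{ij}$. Among out-degrees satisfying Assumption 2, an increase therefore never turns a family that is not robustly controllable into one that is.\fin

\section{Minimal External Input/Output Selection}

Let $g_i$ be the maximum geometric multiplicity of $\ATT(i)$, and put $s_i=m_{vi}-m_{yi}$. Call type $i$ {\it tight} if $m_{yi}+m_{zi}=m_{vi}$. The following two theorems solve the problem of Section II. Both are proven in the appendix.

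\head{Theorem 3.} Under Assumptions 1 and 2, a robustly observable family with $m_{yi}|_{i=1}^r$ external outputs can be constructed, if and only if at least one of the following conditions holds.
\begin{itemize}
\item[(O1)] $m_{yi}\ge g_i$ for all $i$.
\item[(O2)] $m_{yi}+m_{zi}\ge\max\{g_i,m_{vi}\}$ for all $i$, and all out-degrees of every tight type are at least two.
\item[(O3)] $m_{yi}+m_{zi}\ge\max\{g_i,m_{vi}\}$ for all $i$, and for every type with $s_i>0$, the sum of its $s_i$ smallest out-degrees is less than $m_{vi}$.\fin
\end{itemize}

\head{Theorem 4.} Let Assumptions 1 and 2 hold.
\begin{enumerate}
\item If some $d_{ij}\ge2$, a robustly controllable family can be constructed, if and only if $m_{ui}\ge g_i$ for all $i$. In that case, the same family can also be made robustly observable with any numbers of outputs allowed by Theorem 3.
\item If all $d_{ij}=1$, a robustly controllable family can be constructed, if and only if at least one of the following holds:
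\begin{itemize}
\item $m_{ui}\ge g_i$ for all $i$;
\item $m_{ui}+m_{vi}\ge\max\{g_i,m_{zi}+1\}$ for all $i$;
\item $m_{ui}+m_{vi}\ge\max\{g_i,m_{zi}\}$ and $m_{ui}\ge1$ for all $i$.\fin
\end{itemize}
\end{enumerate}

\head{Corollary 1.} For a single type satisfying Assumptions 1 and 2, the minimal number of external outputs for robust observability is given by (\ref{eq:single}). The minimal number of external inputs for robust controllability is $\max\{1,g-m_v\}$ if all out-degrees equal one, and $g$ otherwise.

\head{Proof:} By Assumption 2, the out-degrees sum to $m_v$. Condition (O3) therefore fails if the type is tight, and implies (O2) if it is not. Conditions (O1) and (O2) give (\ref{eq:single}). The statement on inputs follows from Theorem 4, since $m_v=m_z$ when all out-degrees equal one.\fin

\head{Example II.} Let type 1 have $m_{v1}=2$, one internal output of out-degree one, and $g_1=2$. Let type 2 have $m_{v2}=1$, one internal output of out-degree two, and $g_2=1$. The least pairs $(m_{y1},m_{y2})$ allowed by (O1), (O2) and (O3) are $(2,1)$, $(2,0)$ and $(1,1)$ respectively. The pair $(1,0)$ meets the bound $m_{yi}+m_{zi}\ge g_i$ of \cite{zhou16}, but is infeasible. Either type can thus give up one sensor, though not both, and there is no minimal number for each type separately. The least numbers of actuators are $(2,1)$.\fin

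\head{Remark III.} Suppose that (O1) fails and some type is tight. The proof of Theorem 3 shows that a robustly observable family then satisfies both (S) and (D) at some frequency where nonzero null signals exist. The two exponents must differ. In these cases, no design can be certified with one fixed exponent, and in particular none with the Euclidean norm.\fin

The designs need a linear map that contracts one norm and expands another. One spare port is enough for this purpose, however large the dimension is.

\head{Lemma 5.} For integers $n'>n\ge1$, there are $T\in\mathcal R^{n'\times n}$ and $L\in\mathcal R^{n\times n'}$ such that $LT=I$, $\|T\|_\infty<1$ and $\|L\|_1<1$.

\head{Proof:} Zero rows can be appended to $T$ and zero columns to $L$, so we may assume $n'=n+1$. For $n=1$, take $T=\col\{3/4,3/4\}$ and $L=[2/3\;\;2/3]$. Given $T$ and $L$ for some $n$, choose a real $w\ne0$ with $Lw=0$. As $w$ is not in the range of $T$, there is a real row vector $\phi$ with $\phi T=0$ and $\phi w=1$. For $0<\kappa<1$, the matrices
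\[
T'=\begin{bmatrix}T&\kappa w\\0&\sqrt{1-\kappa^2}\end{bmatrix},\qquad
L'=\begin{bmatrix}L&0\\ \kappa\phi&\sqrt{1-\kappa^2}\end{bmatrix}
\]
satisfy $L'T'=I$. Both norm bounds hold when $\kappa$ is small, which completes the induction.\fin

Under (O1), the sensors of each subsystem suffice to observe it. Otherwise, fix one of (O2) and (O3) that holds, and apply the following steps to each type, with one sufficiently small $\tau>0$ common to all types. The type index is omitted.

\head{Algorithm for Constructing a Robustly Observable Family:}
\begin{enumerate}
\item Choose real coordinates in which $\ATT=\diag\{A_l|_{l=1}^g\}$ with cyclic blocks. Denote by $x_l$ the state of the $l$-th block and by $\chi_l$ its characteristic polynomial.

\item Define the dynamics and an auxiliary vector $\psi$ of dimension $m_y+m_z\ge\max\{g,m_v\}$ as follows.
\begin{itemize}
\item For $l\le\min\{g,m_v\}$, let $x_l(t+1)=A_lx_l+b_lv_l$ and $\psi_l=v_l+c_lx_l$. Here $b_l$ is independent of $\tau$ and $(A_l,b_l)$ is controllable. The row $c_l$ is fixed by pole placement, so that $A_l-b_lc_l$ has characteristic polynomial $\chi_l(\lambda-\tau)$.
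\item For $g<l\le m_v$, let $\psi_l=v_l$.
\item For $m_v<l\le g$, let $x_l(t+1)=A_lx_l$ and $\psi_l=\tau\bar c_lx_l$, with a fixed observable pair $(A_l,\bar c_l)$.
\item For $l>\max\{g,m_v\}$, let $\psi_l=0$.
\end{itemize}
Write $\psi=\col\{\psi',\psi''\}$, where $\psi'$ has $m_v$ elements and $\psi''$ has $m_z-s$.

\item Form the outputs from $\psi$.
\begin{itemize}
\item If $s\le0$, put $\col\{y,z\}=\psi$.
\item If $s>0$ and (O2) is used, write $\psi'=\col\{y,w\}$, where $w$ has $s$ elements. When $s=m_z$, put $z=3w/4$. When $s<m_z$, take $T$ and $L$ from Lemma 5 with $(n',n)=(m_z,s)$, let the columns of $W$ be a real basis of the null space of $L$, and put $z=Tw+W\psi''$.
\item If $s>0$ and (O3) is used, number the internal outputs by increasing out-degree. Let $n<m_v$ be the sum of the first $s$ out-degrees, and $\hat R\in\mathcal R^{n\times s}$ the corresponding repetition matrix. Take $T$ and $L$ from Lemma 5 with $n'=m_v$. Choose $Y\in\mathcal R^{m_y\times m_v}$ whose null space is the range of $T\hat R$, and put
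\[
y=Y\psi',\qquad z=\col\{(\hat R^T\hat R)^{-1}\hat R^TL\psi',\ \psi''\}.
\]
\end{itemize}
\end{enumerate}

Step 3 produces a static relation that satisfies (S) in one norm and (D) in another. Step 2 places a zero at the same small offset from each pole driven by an internal input. Up to a small error, all channel gains at a given frequency then deviate from their static values in the same direction, so that one of the two conditions survives.

\section{Concluding Remarks}

We have found all numbers of external inputs/outputs with which subsystems having prescribed STMs and degrees can be made robustly controllable/observable under every wiring. These numbers depend on the STMs only through their maximum geometric multiplicities. Branching of internal outputs is compatible with saving sensors, but it rules out any saving of actuators.

Our necessity proofs perturb only the SCM, so the results are unchanged if the subsystem parameters are exact. If instead the SCM is exactly a zero--one matrix, the conditions remain sufficient, but their necessity is not claimed. The largest tolerance $\varepsilon$ attainable with the minimal numbers is also left open.

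\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proof of Some Technical Results}

\head{Proof of Lemma 4:} Fix $\delta\in(0,1/2)$ with $12\delta/(1-2\delta)\le\varepsilon$. A {\it rounding} of $(a,b)\in\mathcal F$ is a pair $(\alpha,\beta)$ of finite lists of rational powers of $2$, formed as follows. For each nonzero element of $a$, the list $\alpha$ has one entry within a factor $1+\delta$ of its modulus. The list $\beta$ is related to $b$ in the same way. The lists may also contain {\it extra} entries, whose total sum is at most $\delta\|b\|_\infty$. To a rounding we attach the function
\[
h(p)=\sum_j\alpha_j^p-\sum_j\beta_j^p,\qquad p\in\mathcal R.
\]

We first find finitely many roundings whose functions take both strict signs at every real $p$. Given $p_0\in[1,\infty]$, take a pair with $\|a\|_{p_0}\ge\|b\|_{p_0}$, so that $a\ne0$. Round the moduli in $a$ strictly upwards and those in $b$ downwards, and use no extra entries. Then $h(p)>0$ for $p$ near $p_0$, which for $p_0=\infty$ means for all large $p$. Negative values are obtained symmetrically. Since $[1,\infty]$ is compact, finitely many roundings supply both signs on $[p_1,\infty)$, for some $p_1\in(0,1)$.

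To cover $p\le p_1$, note that the hypothesis provides a pair with $b\ne0$. Take a rounding of it without extra entries, and a rational power $\nu$ of $2$ that is smaller than all its entries. Append to $\alpha$ exactly $\lfloor\delta\|b\|_\infty/\nu\rfloor$ extra entries equal to $\nu$. As $p_1<1$, a sufficiently small $\nu$ gives
\[
\sum_j(\beta_j/\nu)^p\le\nu^{-p_1}\sum_j\beta_j^{p_1}<\lfloor\delta\|b\|_\infty/\nu\rfloor\qquad\text{for all }p\le p_1.
\]
Thus $h>0$ on $(-\infty,p_1]$. Appending the extra entries to $\beta$ instead gives, in the same way, $h<0$ there.

All entries of these finitely many roundings are integer powers of one number $\theta>1$. The function of the $k$-th rounding is therefore $H_k(\theta^p)$, where $H_k$ is an integer Laurent polynomial. Discard any $H_k$ that is zero. The remaining ones take both signs at every $t>0$. Multiply each by a power of $t$ so that it becomes a polynomial with a nonzero constant term. By considering small $t$, both signs then occur at $t=0$ as well. The greatest common divisor of these polynomials has no root in $[0,\infty)$, and so can be divided out without losing this property.

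Lemma 3 now yields nonzero Laurent polynomials $f_k$ with nonnegative integer coefficients such that $\sum_kf_kH_k=0$ for the original $H_k$. For each $k$ and each integer $e$, list the $k$-th pair and its rounding, both multiplied by $\theta^e$, as many times as the coefficient of $t^e$ in $f_k$. In the resulting list, every positive number occurs equally often among the $\alpha$ entries and among the $\beta$ entries.

Next, choose an integer $Q\ge\pi/\delta$. Multiply each rounded entry by a $Q$-th root of unity nearest to the phase of the element that it represents, and leave the extra entries positive. Then replace each member of the list by its $Q$ multiples by the $Q$-th roots of unity. Every nonzero {\it complex} number now occurs equally often on the two sides.

Stack the listed pairs into $\mathbf a$ and $\mathbf b$, and pad them with zeros to a large common length. Let $\tilde{\mathbf a}$ and $\tilde{\mathbf b}$ be the rounded vectors, with the extra entries placed in padding positions. Then $\tilde{\mathbf a}=\Pi\tilde{\mathbf b}$ for a permutation matrix $\Pi$. Express each extra entry as a multiple of an element of largest modulus of the vector $b$ in the same member of the list. This gives
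\[
\tilde{\mathbf a}=G_1\mathbf a+E_1\mathbf b,\qquad \tilde{\mathbf b}=(G_2+E_2)\mathbf b,
\]
where the $G_k$ are diagonal, $\|G_k-I\|_*\le2\delta$ and $\|E_k\|_*\le\delta$. Hence $\mathbf a=(\Pi+\Delta_0)\mathbf b$, with
\[
\Delta_0=G_1^{-1}\bigl[\Pi(G_2+E_2)-E_1-G_1\Pi\bigr],\qquad \|\Delta_0\|_*\le\frac{6\delta}{1-2\delta}\le\frac{\varepsilon}{2}.
\]

Finally, write $\Delta_0=\Delta_1+\mathrm i\Delta_2$ with real $\Delta_1$ and $\Delta_2$, and adjoin to the list its multiple by the imaginary unit $\mathrm i$. We have
\[
\begin{bmatrix}\mathbf a\\ \mathrm i\mathbf a\end{bmatrix}
=\left(\begin{bmatrix}\Pi&0\\0&\Pi\end{bmatrix}+\begin{bmatrix}\Delta_1&\Delta_2\\-\Delta_2&\Delta_1\end{bmatrix}\right)
\begin{bmatrix}\mathbf b\\ \mathrm i\mathbf b\end{bmatrix},
\]
in which the error matrix is real and has norm at most $\varepsilon$. A relation of this form persists when the coordinates of either side are reordered, or when both sides are padded with further zeros.\fin

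\head{Proof of Theorem 1:} We begin with a continuity property. Suppose that (S) holds at $\lambda_*$ with exponent $p$. By compactness of the unit sphere, there is a $\gamma<1$ such that all nonzero null signals at $\lambda_*$ satisfy
\begin{equation}
\|R_iz\|_p<\gamma\|v\|_p.
\label{eq:gamma}
\end{equation}
This inequality remains true for all $\lambda$ near $\lambda_*$ in $\Sph$ and all sufficiently small parameter errors. Otherwise, there would be violating null signals of unit norm, with frequencies tending to $\lambda_*$ and errors tending to zero. A subsequence would converge to a violating null signal of a nominal type at $\lambda_*$. When $\lambda_*=\infty$, this uses the fact that the state equation forces $x\to0$. The same property holds for (D), and for inequality (\ref{eq:ctr}).

For sufficiency, assume that the family is not robustly observable. By Lemma 1, there are $\varepsilon_n\to0$, $\varepsilon_n$-perturbations of networks, and null signals at some $\lambda_n\in\Sph$, not all zero, with $v=(\Pi R+\Delta)z$. After passing to a subsequence, $\lambda_n\to\lambda_*$. Since $\|z\|_p\le\|Rz\|_p$, we have for all $p$ that
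\begin{equation}
(1-\varepsilon_n)\|Rz\|_p\le\|v\|_p\le(1+\varepsilon_n)\|Rz\|_p.
\label{eq:balance}
\end{equation}
If (S) holds at $\lambda_*$, then for large $n$, (\ref{eq:gamma}) applies to every subsystem with a nonzero signal. The stacked vectors thus satisfy $\|Rz\|_p<\gamma\|v\|_p$, which contradicts (\ref{eq:balance}) once $\gamma(1+\varepsilon_n)\le1$. If (D) holds at $\lambda_*$, we obtain $\|v\|_p<\gamma\|Rz\|_p$, which contradicts (\ref{eq:balance}) once $\gamma\le1-\varepsilon_n$.

For necessity, assume that at some $\lambda$, both (S) and (D) fail for every $p$. If a nonzero null signal has $v=0$ and $z=0$, Lemma 1 shows that any network containing its type fails to be well-posed and observable. Otherwise, the pairs $(v,R_iz)$ of all nonzero null signals at $\lambda$ satisfy the hypothesis of Lemma 4.

Given $\varepsilon>0$, take one subsystem for each member of the list in that lemma, carrying the corresponding null signal. Add subsystems carrying the zero signal until there are $cn_i$ of type $i$, where $n_i$ is as in Assumption 2 and $c$ is a large integer. The stacked vectors $v$ and $Rz$ then have the same large length, so that
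\[
v=(\Pi+\Delta)Rz=(\Phi+\Delta R)z,\qquad \|\Delta R\|_*\le\varepsilon\max_{i,j}d_{ij},
\]
with the admissible SCM $\Phi=\Pi R$. As $\varepsilon$ is arbitrary, Lemma 1 shows that the family is not robustly observable.\fin

\head{Proof of Theorem 2:} For a network, put $\Theta^2=R^TR$. Both $R\Theta^{-2}$ and $R\Theta^{-2}R^T$ have absolute row and column sums at most one. Hence $\zeta=(\Pi R+\Delta)^T\eta$ and $\|\Delta\|_*\le\varepsilon$ imply
\[
\|R\Theta^{-2}\zeta\|_p\le(1+\varepsilon)\|\eta\|_p.
\]
With this in place of (\ref{eq:balance}), sufficiency follows as in Theorem 1.

For necessity, assume that at some $\lambda$, the condition fails for every $p$. A nonzero dual null signal with $\zeta=0$ and $\eta=0$ already excludes robust controllability, so assume that there is none. Let $\mathcal F$ consist of the pairs $(R_i\Theta_i^{-2}\zeta,\eta)$ of all nonzero dual null signals at $\lambda$, and one further pair $(\omega,0)$. Here $\omega\ne0$ satisfies $R_i^T\omega=0$ for a type having an out-degree of at least two. We associate this last pair with the zero dual null signal of that type. Every pair $(a,b)\in\mathcal F$ is thus associated with a dual null signal for which $\zeta=R_i^Ta$ and $\eta=b$.

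For each $p$, the failure of (\ref{eq:ctr}) gives a pair with $\|a\|_p\le\|b\|_p$, and $(\omega,0)$ gives the reverse inequality. Apply Lemma 4, and add subsystems with zero signals as before. Then $\mathbf a=(\Pi+\Delta)\eta$ and $(\mathbf a,\eta)\ne(0,0)$, whence $\eta\ne0$. Moreover,
\[
\zeta=R^T\mathbf a=(\Pi^TR+\Delta^TR)^T\eta.
\]
The SCM $\Pi^TR$ is admissible, and $\|\Delta^TR\|_*$ can be made arbitrarily small. By Lemma 1, the family is not robustly controllable.\fin

\head{Proof of Theorem 3:} {\it Necessity.} Let the family be robustly observable, and assume that (O1) fails. Denote by $\Lambda_S$ and $\Lambda_D$ the sets of $\lambda\in\Sph$ at which (S) and (D), respectively, hold for some exponent. They cover $\Sph$ by Theorem 1, and they are open by the continuity property in its proof. Counting equations shows that at every $\lambda$, the null signals of type $i$ form a space of dimension at least $s_i$. When $\lambda\in\Lambda_D$, the map $(x,v,z)\mapsto z$ is injective on this space.

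If $m_{yi}+m_{zi}<g_i$, some eigenvector of $\ATT(i)$ is annihilated by both $\CT(i)$ and $\AST(i)$. It gives a nonzero null signal with $v=0$ and $z=0$, which violates (S) and (D). Hence $m_{yi}+m_{zi}\ge g_i$ for all $i$.

As (O1) fails, some type has an eigenvector annihilated by $\CT(i)$. At its eigenvalue $\lambda_0$, there is a nonzero null signal with $v=0$. Thus $\lambda_0\notin\Lambda_S$, and so $\lambda_0\in\Lambda_D$. Injectivity at $\lambda_0$ gives $s_i\le m_{zi}$ for {\it every} type. This proves the inequalities common to (O2) and (O3).

Assume now that (O2) also fails, so that a tight type $k$ has an output $j$ with $d_{kj}=1$. By tightness, the matrix
\[
\begin{bmatrix}\lambda I-\ATT(k)&-\ATS(k)\\ \CT(k)&\CS(k)\\ \AST(k)&\ASS(k)\end{bmatrix}
\]
is square. If $\col\{\CS(k),\ASS(k)\}$ is invertible, the determinant has degree $m_{xk}\ge1$, and we let $\lambda_1$ be one of its roots. If not, $\ASS(k)$ has a nonzero null vector, and we let $\lambda_1=\infty$. In both cases there is a nonzero null signal at $\lambda_1$ with $z=0$. Therefore $\lambda_1\notin\Lambda_D$, and so $\lambda_1\in\Lambda_S$.

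The sphere $\Sph$ is connected, and hence $\Lambda_S$ and $\Lambda_D$ have a common point $\lambda$. Let (S) hold there with exponent $p$, and (D) with exponent $q$. For type $k$ we have $s_k=m_{zk}$, so the injective map to $z$ is also surjective. Take the null signal whose $z$ is the $j$-th unit vector. As $d_{kj}=1$, we obtain $\|v\|_p>1>\|v\|_q$, which forces $p<q$.

Consider any type with $s_i>0$, and let $n$ be the sum of its $s_i$ smallest out-degrees. The vectors $z$ of its null signals at $\lambda$ form a space of dimension at least $s_i$. Among those with $\|z\|_\infty=1$, choose one with as many elements of modulus one as possible. It has at least $s_i$ such elements. Otherwise, a nonzero vector of the space would vanish at all these positions, and adding a suitable multiple of it would create another such element without increasing the norm.

The vector $R_iz$ thus has at least $n$ elements of modulus one, and none of larger modulus. Put $e=1/p-1/q>0$. For finite $q$, we have $\|R_iz\|_p^p\ge\|R_iz\|_q^q\ge n$, so that $\|R_iz\|_p\ge n^e\|R_iz\|_q$. For $q=\infty$ the last inequality is immediate. Together with (S), (D) and H\"older's inequality, this yields
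\[
n^e\le\frac{\|R_iz\|_p}{\|R_iz\|_q}<\frac{\|v\|_p}{\|v\|_q}\le m_{vi}^{\,e}.
\]
Hence $n<m_{vi}$, and (O3) holds.

{\it Sufficiency.} Under (O1), take $\AST(i)=0$ and $\ASS(i)=0$, and make $(\ATT(i),\CT(i))$ observable by Lemma 2. Every nonzero null signal then has $z=0$ and $v\ne0$, so (S) holds everywhere.

Otherwise, use the algorithm of Section IV. Put $(p,q)=(\infty,1)$ if (O2) is used, and $(p,q)=(1,\infty)$ if (O3) is used. We claim that for some $\gamma<1$, the map $\psi\mapsto(y,z)$ of Step 3 satisfies, for every type and every complex $\psi$,
\begin{align}
\psi''=0\ &\Longrightarrow\ \|R_iz\|_p\le\gamma\|\psi'\|_p,\label{eq:E1}\\
y=0\ &\Longrightarrow\ \|\psi'\|_q\le\gamma\|R_iz\|_q,\label{eq:E2}\\
y=0,\ z=0\ &\Longrightarrow\ \psi=0.\label{eq:E3}
\end{align}
There are four cases.
\begin{itemize}
\item If $s\le0$, then $z$ is a part of $\psi''$ and $\psi'$ is a part of $y$. All three implications are immediate.
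\item Under (O2) with $s=m_z$, the vector $\psi''$ is empty and $\|R_iz\|_\infty=\frac34\|w\|_\infty$. The type is tight, so $\|R_iz\|_1\ge\frac32\|w\|_1$.
\item Under (O2) with $0<s<m_z$, the condition $\psi''=0$ gives $\|R_iz\|_\infty\le\|T\|_\infty\|w\|_\infty$. For arbitrary $\psi''$ we have $w=Lz$, so that $\|w\|_1\le\|L\|_1\|R_iz\|_1$. If $z=0$, then $w=0$ and $W\psi''=0$, whence $\psi''=0$.
\item Under (O3) with $s>0$, the condition $\psi''=0$ gives $\|R_iz\|_1=\|\hat R(\hat R^T\hat R)^{-1}\hat R^TL\psi'\|_1\le\|L\|_1\|\psi'\|_1$. If $y=0$, then $\psi'=T\hat Rw$ for some $w$, and $z=\col\{w,\psi''\}$. Hence $\|\psi'\|_\infty\le\|T\|_\infty\|R_iz\|_\infty$, and $z=0$ implies $\psi=0$.
\end{itemize}
This proves the claim. Note that $\gamma$ does not depend on $\tau$. Fix $\rho>1$ with $\rho\gamma<1$.

Let $\Omega$ be the set of eigenvalues of all the $\ATT(i)$, and take $\tau$ smaller than the distance between any two distinct points of $\Omega$. Consider a null signal at a finite $\lambda$. For $l\le\min\{g,m_v\}$, multiply the equation $(\lambda I-A_l)x_l=b_lv_l$ by $c_l\,\mathrm{adj}(\lambda I-A_l)$. Since $\det(\lambda I-A_l+b_lc_l)=\chi_l(\lambda)+c_l\,\mathrm{adj}(\lambda I-A_l)b_l$, we get
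\begin{equation}
\chi_l(\lambda)\psi_l=\chi_l(\lambda-\tau)v_l.
\label{eq:dipole}
\end{equation}
With the convention $\chi_l=1$, this also holds for $g<l\le m_v$.

Furthermore, $v=0$ and $\psi=0$ together imply $x=0$. For $l\le\min\{g,m_v\}$, a nonzero $x_l$ would make $\lambda$ an eigenvalue of both $A_l$ and $A_l-b_lc_l$, whose spectra are disjoint. For the other blocks, it would contradict the observability of $(A_l,\bar c_l)$.

Let $\mu$ be a point of $\Omega$ nearest to $\lambda$. Every other $\mu'\in\Omega$ satisfies $|\lambda-\mu'|\ge|\mu-\mu'|/2$. The ratio $(\lambda-\mu'-\tau)/(\lambda-\mu')$ therefore tends to one as $\tau\to0$, uniformly in $\lambda$. For all sufficiently small $\tau$, Equation (\ref{eq:dipole}) thus takes the form
\[
(\lambda-\mu)^{e_l}\psi_l=\rho_l\,(\lambda-\mu-\tau)^{e_l}v_l,\qquad \rho^{-1}\le|\rho_l|\le\rho,
\]
for all finite $\lambda$, all types and all $l\le m_v$. Here $e_l\ge0$ is the multiplicity of $\mu$ as a root of $\chi_l$. We distinguish two cases, which depend only on $\lambda$ and not on the type.

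If $|\lambda-\mu|\le|\lambda-\mu-\tau|$, then $\lambda-\mu-\tau\ne0$, and $|v_l|\le\rho|\psi_l|$ for all $l\le m_v$. By (\ref{eq:E2}), $\|v\|_q\le\rho\gamma\|R_iz\|_q$. If $z=0$, then $v=0$, $\psi=0$ by (\ref{eq:E3}), and so $x=0$. Hence (D) holds with exponent $q$.

If $|\lambda-\mu|>|\lambda-\mu-\tau|$, then $\lambda\notin\Omega$. Consequently $\psi''=0$, and a nonzero null signal has $v\ne0$. Also $|\psi_l|\le\rho|v_l|$ for all $l\le m_v$. By (\ref{eq:E1}), $\|R_iz\|_p\le\rho\gamma\|v\|_p$, and (S) holds with exponent $p$.

At $\lambda=\infty$, we have $\psi'=v$ and $\psi''=0$, so (\ref{eq:E1}) again gives (S). The family is robustly observable by Theorem 1.\fin

\head{Proof of Theorem 4:} Let some $d_{ij}\ge2$. If $m_{uk}<g_k$ for some type $k$, an eigenvector of $\ATT^T(k)$ is annihilated by $\BT^T(k)$. It gives a nonzero dual null signal with $\zeta=0$, which violates (\ref{eq:ctr}) for every $p$. By Theorem 2, the family is not robustly controllable.

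Conversely, let $m_{ui}\ge g_i$ for all $i$. Take $\BS(i)=0$, and make $(\ATT(i),\BT(i))$ controllable by Lemma 2. The smallest singular value of $\col\{\lambda I-\ATT^T(i),\BT^T(i)\}$ is positive and continuous on $\mathcal C$, and tends to infinity with $|\lambda|$. There is therefore a constant $K$, depending only on these pairs, such that all dual null signals satisfy
\begin{equation}
\|\xi\|_2\le K\|\AST^T(i)\zeta\|_2.
\label{eq:xi}
\end{equation}
In particular, every nonzero dual null signal has $\zeta\ne0$. If $\AST(i)=0$ and $\ASS(i)=0$, then $\xi=0$ and $\eta=0$, so (\ref{eq:ctr}) holds. This proves sufficiency, and also covers the design used under (O1).

In the designs for (O2) and (O3), the matrices $\ATS(i)$ and $\ASS(i)$ do not depend on $\tau$. Moreover, $\AST(i)=O(\tau)$, because each $c_l$ depends linearly on the coefficients of $\chi_l(\lambda-\tau)-\chi_l(\lambda)$. By (\ref{eq:E1}), $\|R_i\ASS(i)\|_p\le\gamma$. The exponents $p$ and $q$ are conjugate, and $\ASS^T(i)\zeta=(R_i\ASS(i))^TR_i\Theta_i^{-2}\zeta$. Together with (\ref{eq:xi}), this gives
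\[
\|\eta\|_q\le\bigl(\gamma+O(\tau)\bigr)\|R_i\Theta_i^{-2}\zeta\|_q
\]
uniformly in $\lambda$. For small $\tau$, these families are thus robustly controllable by Theorem 2, as well as robustly observable.

Finally, let all $d_{ij}=1$. The transposed types have $m_{zi}$ internal inputs, $m_{vi}$ internal outputs of out-degree one, and $m_{ui}$ external outputs. Transposition preserves the numbers $g_i$, both assumptions, and the class of perturbations. Theorem 3 therefore applies to them. With all out-degrees equal to one, the second requirement of (O2) says that no type is tight, and that of (O3) says that every type has an external output. This gives the three stated conditions.\fin

\end{document}
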